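\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[semicolon]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{grothendieck}{Grothendieck's theorem}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
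\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bO}{\mathbf{0}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Characterization of the money pump inconsistency rankings for pairwise comparison matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An inconsistency ranking decides which of two pairwise comparison matrices, possibly of different sizes, is more inconsistent. Csat\'o's characterization of the Koczkodaj ranking assumes that every matrix contains a triad as inconsistent as itself. Without this assumption, we determine all rankings that satisfy six independent ordinal axioms. The main ones are monotonicity with respect to submatrices, upper boundedness under geometric mean aggregation, and independence of a common Kronecker factor. The solutions are exactly the rankings by the maximal profit of a fixed money pump, which is described by a skew-adjoint operator. Within this class, critical submatrices of bounded size exist if and only if the pump can be chosen finite, and the smallest such pump is unique up to relabelling and scale. The Koczkodaj ranking is the most lenient member of the class. There is no strictest member, but one given by a semidefinite program is the strictest up to a factor of $2.75$ on the logarithmic scale of triads.

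\medskip
\noindent\textbf{\emph{JEL} classification number}: C44

\noindent\textbf{\emph{MSC} classes}: 90B50, 91B08, 46B28
\end{abstract}

\section{Introduction} \label{Sec1}

The Analytic Hierarchy Process \citep{Saaty1980} and related methods ask a decision-maker how many times one entity is better than another. The answers seldom fit together. If they were exchange rates, an outsider could trade around a cycle and end up with more than the initial amount.

Many indices quantify this defect, including the eigenvalue-based index \citep{Saaty1977}, the Koczkodaj index \citep{Koczkodaj1993, DuszakKoczkodaj1994}, and the geometric consistency index \citep{Aguaron2003}. Because they disagree, several lists of desirable properties have been drawn up \citep{BrunelliFedrizzi2015a, Brunelli2017, KoczkodajUrban2018}; see \citet{Pant2024} for an overview. How matrices of different sizes should be compared is still under discussion \citep{ObataShiraishi2026}. The principle defended by \citet{KoczkodajUrban2018} is \emph{monotonicity}: contradictions that are already present cannot be made less serious by asking about further entities.

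\citet{Csato2018} turned from indices to the rankings they induce, and gave a characterization of the Koczkodaj ranking. Four of his axioms order the triads, a domain studied further in \citet{Csato2019}. The step to larger matrices rests on monotonicity and on \emph{reducibility}, which demands that each matrix be equivalent to one of its own triads. Reducibility thus decides in advance that a single triad tells the whole story. The general family of \citet{BrunelliFedrizzi2019} is likewise built from triads by definition. This leaves open what a monotonic ranking can look like when no such structure is imposed.

We answer the question for rankings with two further properties. The first is that the geometric mean of two matrices is not worse than both of them \citep{BrunelliFedrizzi2015b}. The second is that the comparison of two matrices is preserved when both are combined with the same judgements on another attribute. Of reducibility we keep only the requirement that each matrix be equivalent to \emph{some} triad, not necessarily its own. Together with monotonicity and two elementary conditions, this makes six axioms. We call a ranking \emph{admissible} if it meets all of them, and prove the following.

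\begin{itemize}
\item
The admissible rankings are precisely the \emph{money pump rankings} (Theorem~\ref{Theo1}). Such a ranking fixes one pattern of round trips for matrices of all sizes. A trader places the entities on this pattern in the most profitable way, and the matrices are ordered by the profit. The pattern may be infinite: it is a bounded skew-adjoint operator.
\item
An admissible ranking has critical submatrices of order at most $k$ if and only if it is induced by a circulation on at most $k$ points. The smallest such circulation is essentially unique, and the aggregation axiom is not needed here (Theorem~\ref{Theo2}). The Koczkodaj ranking is the case $k=3$.
\item
All admissible rankings agree on a pair of matrices if and only if an explicit system of linear constraints is feasible (Theorem~\ref{Theo3}).
\item
The Koczkodaj ranking is the most lenient admissible ranking, and there is no strictest one. However, a new index based on the nuclear norm is the strictest up to the factor $2.75$, whatever the size of the matrix. On the logarithmic scale of triads, two admissible verdicts on a matrix with $n$ entities differ by a factor of $O(\sqrt{n})$, and this order is attained (Theorem~\ref{Theo4}).
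\end{itemize}

Several ideas come from other areas. Money pumps measure violations of revealed preference in \citet{Echenique2011}. Classifying quantities that are monotonic and additive under independent composition is the approach of \citet{Fritz2017} and \citet{Mu2024}. Our profit functions are skew-symmetric relatives of the ground state energies of \citet{Borgs2012}, and measures and operators serve as limits of graphs in \citet{Kunszenti2019} and \citet{BackhauszSzegedy2022}. We apply Grothendieck's theorem to a cut norm, as do \citet{AlonNaor2006}. Theorem~\ref{Theo3} is modelled on \citet{Blackwell1953}. Both that theorem and the uniqueness in Theorem~\ref{Theo2} have counterparts for valued constraint satisfaction \citep{Carbonnel2022}.

Section~\ref{Sec2} fixes the notation, and Section~\ref{Sec3} lists the axioms. The characterizations are proved in Section~\ref{Sec4}, and the resulting rankings are compared in Section~\ref{Sec5}. Section~\ref{Sec6} verifies that no axiom of the main theorem is redundant. Section~\ref{Sec7} concludes.

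\section{Preliminaries} \label{Sec2}

Let $V$ be a finite non-empty set of entities, numbered by $1, \dots, n$ when convenient. The orders $n=1$ and $n=2$ are allowed.

\begin{definition}
\emph{Pairwise comparison matrix}:
A positive matrix $\bA = [a_{ij}]_{i,j \in V}$ is a \emph{pairwise comparison matrix} if $a_{ij} a_{ji} = 1$ for all $i,j$. It is \emph{consistent} if $a_{ik} = a_{ij} a_{jk}$ for all $i,j,k$. A matrix of order three is a \emph{triad}, written as $(a_{12};\, a_{13};\, a_{23})$.
\end{definition}

We identify $\bA$ with the skew-symmetric matrix $\bX = [\log a_{ij}]$. The letters $\bX, \bY, \bZ$ always refer to this logarithmic form. Thus $\bX$ is consistent if and only if $x_{ij} = w_i - w_j$ for some vector $w$. The zero matrix on $V$ is $\bO_V$.

\begin{definition}
\emph{Pullback and submatrix}:
Let $\bX$ be a matrix on $V$ and $\varphi: W \to V$ a map. The matrix $\bX^\varphi = [x_{\varphi(u) \varphi(v)}]_{u,v \in W}$ is a \emph{pullback} of $\bX$. It is a \emph{submatrix} of $\bX$ if $\varphi$ is injective.
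\end{definition}

So a pullback may delete, rename and duplicate entities. Note that a relabelling of $\bX$ counts as a submatrix.

Let $\bT$ be the logarithmic form of the triad $(1;\, \mathrm{e};\, 1)$. For disjoint sets $S, S' \subseteq V$, let $\bT^{S,S'}$ have the entry $1$ on $S \times S'$, the entry $-1$ on $S' \times S$, and $0$ elsewhere. These matrices are the pullbacks of $\bT$, and every $\bX$ can be written as
\begin{equation} \label{eq:decomp}
\bX = \sum_{(i,j):\, x_{ij} > 0} x_{ij} \bT^{\{i\},\{j\}}.
\end{equation}

\begin{definition}
\emph{Composite matrix}:
The \emph{composite} of $\bA$ on $V$ and $\bB$ on $W$ is the Kronecker product $\bA \otimes \bB$ on $V \times W$, which compares $(i,k)$ with $(j,l)$ by $a_{ij} b_{kl}$. Its logarithmic form, with the entries $x_{ij} + y_{kl}$, is denoted by $\bX \boxplus \bY$.
\end{definition}

The composite of $m$ copies of $\bX$ is $\bX^{\boxplus m}$, and $\bX^{\boxplus 0}$ is the matrix of order one. If $V = W$, then $\bX + \bY$ is the submatrix of $\bX \boxplus \bY$ on the pairs $(i,i)$.

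\begin{definition}
\emph{Inconsistency ranking}:
An \emph{inconsistency ranking} is a complete and transitive relation $\succeq$ on the pairwise comparison matrices of all orders. A real-valued \emph{index} $I$ \emph{induces} it if $\bX \succeq \bY \iff I(\bX) \leq I(\bY)$.
\end{definition}

As in \citet{Csato2018}, the better matrix stands on the left of $\succeq$. The symmetric and asymmetric parts of the relation are $\sim$ and $\succ$.

\begin{definition}
\emph{Koczkodaj ranking}:
This is the ranking induced by
\[
\kappa(\bX) = \max_{i,j,k} \, (x_{ij} + x_{jk} + x_{ki}).
\]
\end{definition}

The Koczkodaj index itself equals $1 - \exp(-\kappa)$.

For skew-symmetric matrices on the same set, put $\langle \bF, \bX \rangle = \sum_{u<v} f_{uv} x_{uv}$. A \emph{circulation} is a skew-symmetric matrix with zero row sums. Equivalently, it is orthogonal to every consistent matrix.

\begin{definition}
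\emph{Finite money pump}:
The \emph{profit} of a circulation $\bF$ on $W$ from a matrix $\bX$ on $V$ is
\[
I_{\bF}(\bX) = \max_{\varphi: W \to V} \langle \bF, \bX^\varphi \rangle.
\]
\end{definition}

A circulation is a weighted sum of directed cycles, which can be seen as round trips through the stations in $W$. The trader assigns an entity to each station and collects the weighted sum of the logarithmic returns. Let $\bC_\ell$ be the unit flow around a cycle of length $\ell \geq 3$. Then $I_{\bC_3} = \kappa$. Furthermore,
\begin{equation} \label{eq:cycles}
I_{\bC_3}(\bT) = I_{\bC_4}(\bT) = I_{\bC_5}(\bT) = 1.
\end{equation}
Indeed, $I_{\bC_\ell}(\bT)$ is a positive integer. It is at most $\ell/3$, since adding a suitable consistent matrix turns all off-diagonal entries of $\bT$ into $\pm 1/3$.

In the general definition, the stations form a probability space. The indicator function of a set $S$ is $1_S$.

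\begin{definition} \label{DefPump}
\emph{Money pump ranking}:
A \emph{money pump} is a non-zero bounded linear operator $J$ on the real space $L^2(\Omega, P)$ of a probability space such that $J^* = -J$ and $J 1_\Omega = 0$. Its \emph{profit} from a matrix of order $n$ is
\begin{equation} \label{eq:pump}
I_J(\bX) = \sup_{S_1, \dots, S_n} \; \sum_{i<j} \langle J 1_{S_i}, 1_{S_j} \rangle \, x_{ij},
\end{equation}
where $S_1, \dots, S_n$ runs over the partitions of $\Omega$ into measurable, possibly empty sets. The ranking induced by $I_J$ is a \emph{money pump ranking}.
\end{definition}

A non-zero circulation $\bF$ on $W$ is the special case in which $P$ is uniform on $\Omega = W$ and $\langle J 1_{\{u\}}, 1_{\{v\}} \rangle = f_{uv}$.

\section{Axioms for an inconsistency ranking} \label{Sec3}

The six properties are stated first and discussed afterwards. None of them refers to a numerical index.

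\begin{axiom}
\emph{Positive responsiveness} ($PR$):
For all $s,t \geq 1$, the relation $(1;\, s;\, 1) \succeq (1;\, t;\, 1)$ holds if and only if $s \leq t$.
\end{axiom}

\begin{axiom}
\emph{Equivalence of consistent matrices} ($EC$):
If $\bA$ and $\bB$ are consistent matrices of any orders, then $\bA \sim \bB$.
\end{axiom}

\begin{axiom}
\emph{Monotonicity} ($MON$):
If $\bB$ is a submatrix of $\bA$, then $\bB \succeq \bA$.
\end{axiom}

\begin{axiom}
\emph{Upper boundedness} ($UB$):
If $\bA$ and $\bB$ compare the same entities and $\bA \succeq \bB$, then $\left[ \sqrt{a_{ij} b_{ij}} \right] \succeq \bB$.
\end{axiom}

\begin{axiom}
\emph{Independence of a common attribute} ($IND$):
If $\bA \succeq \bB$, then $\bA \otimes \bC \succeq \bB \otimes \bC$ for every pairwise comparison matrix $\bC$.
\end{axiom}

\begin{axiom}
\emph{Triad equivalence} ($TE$):
For every $\bA$, there is an $s \geq 1$ such that $\bA \sim (1;\, s;\, 1)$.
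\end{axiom}

Positive responsiveness is taken from \citet{Csato2018}. Equivalence of consistent matrices is a part of the first axiom of \citet{BrunelliFedrizzi2015a}. Monotonicity is required for all submatrices, as in \citet{KoczkodajUrban2018}. In our formulation it includes invariance under relabelling.

Upper boundedness says that a compromise between two decision-makers is not more inconsistent than the worse of them. It is the case of two equal weights in the property of \citet{BrunelliFedrizzi2015b}, who verify it for the eigenvalue-based, the geometric and the Koczkodaj indices, among others.

Independence of a common attribute seems to be new in this literature. Suppose that the entities have two attributes whose effects multiply, such as the probability and the size of a loss. If two decision-makers give identical judgements on the second attribute, then the one who is better on the first should not be worse overall. The classical measures respect this once they are suitably normalized for size. Both $\kappa$ and $\log (\lambda_{\max} / n)$ are additive on composites, and so is the mean of the $n^2$ squared logarithmic errors of the geometric mean weights. The last two order the matrices of a given size as the eigenvalue-based and the geometric indices do.

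Triad equivalence makes the triads a complete scale of measurement, much as sure payments provide a scale for lotteries. Its only role is to exclude tie-breaking rules, see Remark~\ref{Rem1}. It does not locate the inconsistency inside the matrix. That is done by the next property, which is \emph{not} among the six axioms.

\begin{definition}
\emph{Reducibility to order $k$} ($RED_k$):
Every matrix is equivalent to one of its submatrices of order at most $k$.
\end{definition}

Under $MON$, the reducibility of \citet{Csato2018} is $RED_3$.

\section{Characterization of the money pump rankings} \label{Sec4}

\begin{theorem} \label{Theo1}
An inconsistency ranking satisfies $PR$, $EC$, $MON$, $UB$, $IND$ and $TE$ if and only if it is a money pump ranking.
\end{theorem}

The proof first extracts a numerical index from the ordinal axioms. It then finds a single linear functional that supports this index at all rational matrices simultaneously. Finally, the functional is turned into an operator.

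\begin{definition}
\emph{Calibrated index}:
An index $I$ is \emph{calibrated} if
\begin{enumerate}[label=(I\arabic*)]
\item $I(\bX^\varphi) \leq I(\bX)$ for every pullback;
\item $I(\bX \boxplus \bY) = I(\bX) + I(\bY)$;
\item $I$ vanishes on consistent matrices, and $I(\bT) = 1$;
\item $I(c\bX) = c I(\bX)$ for all $c \geq 0$.
\end{enumerate}
\end{definition}

Conditions (I1)--(I3) have three consequences that will be used freely. First, $I \geq 0$, by taking a constant $\varphi$. Second, $I(\bX^\varphi) = I(\bX)$ if $\varphi$ is surjective, because $\bX$ is then a submatrix of $\bX^\varphi$. Third, $I(\bX + \bY) \leq I(\bX) + I(\bY)$, so adding a consistent matrix does not change $I$. A calibrated index is therefore sublinear, hence convex and continuous, on the matrices of each order.

\begin{lemma} \label{Lem1}
Let $\succeq$ satisfy $PR$, $EC$, $MON$, $IND$, and at least one of $UB$ and $TE$. Then there is an index $I$ with \textup{(I1)--(I3)} such that $\bX \succeq \bY$ implies $I(\bX) \leq I(\bY)$. If $\succeq$ satisfies $UB$ or some $RED_k$, then this index is calibrated.
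\end{lemma}

\begin{proof}
\emph{Basic relations.}
Relabelled matrices are equivalent by $MON$. Hence $IND$ can be applied to either factor, and
\begin{equation} \label{eq:compat}
\bX \succeq \bY \text{ and } \bX' \succeq \bY' \quad \Longrightarrow \quad \bX \boxplus \bX' \succeq \bY \boxplus \bY'.
\end{equation}
By $EC$, the matrix $\bO_W$ is equivalent to the matrix of order one, so $\bX \boxplus \bO_W \sim \bX$. For $\varphi: W \to V$, the pullback $\bX^\varphi$ is the submatrix of $\bX \boxplus \bO_W$ on the pairs $(\varphi(w), w)$. Therefore
\begin{equation} \label{eq:basic}
\bX^\varphi \succeq \bX \qquad \text{and} \qquad \bX + \bY \succeq \bX \boxplus \bY.
\end{equation}
For $s \geq 0$, $PR$ and \eqref{eq:basic} give $s \bT \succeq \lceil s \rceil \bT \succeq \bT^{\boxplus \lceil s \rceil}$. Together with \eqref{eq:decomp}, \eqref{eq:compat} and \eqref{eq:basic}, this yields
\begin{equation} \label{eq:arch}
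\bX \succeq \bT^{\boxplus m} \qquad \text{for } m = \sum_{i<j} \lceil |x_{ij}| \rceil.
\end{equation}
The matrix $\bX \boxplus \bX$ is the average of $(2\bX) \boxplus \bO_V$ and $\bO_V \boxplus (2\bX)$, both of which are equivalent to $2\bX$. In view of \eqref{eq:basic},
\begin{equation} \label{eq:double}
UB \quad \Longrightarrow \quad \bX \boxplus \bX \sim 2\bX \text{ for every } \bX.
\end{equation}

\emph{The powers of $\bT$ get strictly worse.}
We have $\bT^{\boxplus m} \succeq \bT^{\boxplus (m+1)}$ by $MON$. Suppose that the two are equivalent for some $m$. By $IND$, all higher powers are then equivalent to $\bT^{\boxplus m}$, and \eqref{eq:arch} shows that $\bX \succeq \bT^{\boxplus m}$ for every $\bX$. Moreover, $\bT^{\boxplus m} \sim s\bT$ for some $s \geq 0$. This is immediate under $TE$, while under $UB$ repeated use of \eqref{eq:double} gives $\bT^{\boxplus m} \sim \bT^{\boxplus 2^m} \sim 2^m \bT$. Thus $(s+1)\bT \succeq s\bT$, contrary to $PR$.

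\emph{Construction of $I$.}
We use the standard counting argument of extensive measurement. Let $q(\bX)$ be the least integer $m \geq 0$ with $\bX \succeq \bT^{\boxplus m}$. Then $q(\bT^{\boxplus m}) = m$, and $\bX \succeq \bY$ implies $q(\bX) \leq q(\bY)$. We also have $\bT^{\boxplus \max\{q(\bX)-1,\,0\}} \succeq \bX$, by completeness if $q(\bX) \geq 1$ and by $MON$ otherwise. Now \eqref{eq:compat} leads to
\[
q(\bX) + q(\bY) - 2 \leq q(\bX \boxplus \bY) \leq q(\bX) + q(\bY).
\]
The limit $I(\bX) = \lim_{N} q(\bX^{\boxplus N}) / N$ exists by subadditivity, and these inequalities give (I2). By \eqref{eq:compat}, $\bX \succeq \bY$ implies $I(\bX) \leq I(\bY)$. Hence (I1) follows from \eqref{eq:basic}, and (I3) from $EC$ and $q(\bT^{\boxplus m}) = m$.

\emph{Homogeneity.}
As $I$ is subadditive, $\bar{I}(\bX) = \lim_N I(N\bX)/N$ exists and is at most $I(\bX)$. The function $\bar{I}$ is subadditive and homogeneous with respect to positive rational factors. By \eqref{eq:arch}, $0 \leq \bar{I}(\bX) \leq \sum_{i<j} |x_{ij}|$. Consequently, $\bar{I}$ is Lipschitz continuous for each order and satisfies (I4). It remains to prove $I \leq \bar{I}$.

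Under $UB$, \eqref{eq:double} gives $I(2^m \bX) = 2^m I(\bX)$, which suffices.

Assume $RED_k$ instead, and let $\bX$ have order $n$. For each $N$, the matrix $\bX^{\boxplus N}$ has a pullback $\bZ$ of order exactly $k$ with $I(\bZ) = N I(\bX)$: take an equivalent submatrix, and duplicate an entity if necessary. A map from $\{1, \dots, k\}$ to $V^N$ is a list of $N$ maps to $V$. So $\bZ = \sum_\varphi m_\varphi \bX^\varphi$, where $\varphi$ runs over the $n^k$ maps from $\{1, \dots, k\}$ to $V$, and the non-negative integers $m_\varphi$ add up to $N$. Given $\varepsilon > 0$, choose $c$ such that $I(m\bX) \leq m (\bar{I}(\bX) + \varepsilon) + c$ for all integers $m \geq 0$. Then
\[
N I(\bX) = I(\bZ) \leq \sum_\varphi I(m_\varphi \bX) \leq N \left( \bar{I}(\bX) + \varepsilon \right) + n^k c.
\]
Divide by $N$, and let first $N \to \infty$ and then $\varepsilon \to 0$.
\end{proof}

\begin{lemma} \label{Lem2}
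Every calibrated index induces an admissible ranking. Conversely, if a ranking satisfies $PR$, $EC$, $MON$, $IND$, $TE$, and either $UB$ or some $RED_k$, then it is induced by exactly one calibrated index.
\end{lemma}

\begin{proof}
For a calibrated index, $PR$ and $TE$ follow from $I \geq 0$ and $I(s\bT) = s$ for $s \geq 0$. Conditions (I1), (I2) and (I3) give $MON$, $IND$ and $EC$, and convexity gives $UB$.

Conversely, take $I$ from Lemma~\ref{Lem1}. By $TE$, $\bX \sim s\bT$ for some $s \geq 0$, and necessarily $s = I(\bX)$. So $I$ induces the ranking, owing to $PR$. The same $s$ is the value at $\bX$ of any calibrated index that induces the ranking.
\end{proof}

Thus the calibrated index has an ordinal meaning: it is the logarithmic deviation of the equivalent triad.

For the next lemma, let $\bX_1, \bX_2, \dots$ be a finite or infinite sequence of matrices on the sets $V_1, V_2, \dots$. Put $\Omega = \prod_s V_s$, with coordinate maps $\pi_s$. A function or a set is called \emph{cylindrical} if it depends on finitely many coordinates. Let $\mathcal{Z}$ be the vector space of the skew-symmetric cylindrical functions on $\Omega \times \Omega$. Each of them can be regarded as a matrix on $V_1 \times \dots \times V_m$ for a large enough $m$. The value of a calibrated index does not depend on the choice of $m$, since surjective pullbacks preserve it. So the index is a sublinear function on $\mathcal{Z}$.

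\begin{lemma} \label{Lem3}
For every calibrated index $I$, there is a linear functional $L$ on $\mathcal{Z}$ such that $L \leq I$ and $L(\bX_s^{\pi_s}) = I(\bX_s)$ for all $s$. It vanishes on the consistent elements of $\mathcal{Z}$.
\end{lemma}

\begin{proof}
For a finitely supported real sequence $c$, write $\bZ(c) = \sum_s c_s \bX_s^{\pi_s}$. This is the composite of the matrices $c_s \bX_s$. Hence $I(\bZ(c)) = \sum_s c_s I(\bX_s)$ if $c \geq 0$. Splitting an arbitrary $c$ into its positive and negative parts, subadditivity gives
\[
\sum_s c_s I(\bX_s) = I(\bZ(c^+)) - I(\bZ(c^-)) \leq I(\bZ(c)).
\]
If $\bZ(c) = 0$, then the left-hand side is zero, as one sees by applying the inequality to $c$ and $-c$. So $L(\bZ(c)) = \sum_s c_s I(\bX_s)$ is a well-defined linear functional on a subspace, where it is dominated by $I$. The Hahn--Banach theorem extends it to $\mathcal{Z}$ with $L \leq I$. If $\bZ$ is consistent, then $\pm L(\bZ) \leq I(\pm \bZ) = 0$.
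\end{proof}

We also need the following classical result; see \citet[Section~2]{Pisier2012}. The bound on the constant is due to \citet{Krivine1979}.

\begin{grothendieck}
There is a constant $K_G < 1.783$ with the following property. If $\Omega$ is a compact Hausdorff space and $\beta$ is a bounded bilinear form on the real space $C(\Omega)$, then there are Borel probability measures $P_1, P_2$ on $\Omega$ such that $|\beta(f,g)| \leq K_G \|\beta\| \, \|f\|_{L^2(P_1)} \|g\|_{L^2(P_2)}$ for all $f,g \in C(\Omega)$.
\end{grothendieck}

\begin{proof}[Proof of Theorem~\ref{Theo1}]
Every skew-symmetric bilinear form $\beta$ satisfies
\begin{equation} \label{eq:split}
\beta(1_S, 1_{S'}) = \beta(1_{S \setminus S'}, 1_{S'}) + \beta(1_{S \cap S'}, 1_{S' \setminus S}),
\end{equation}
where each term on the right involves two disjoint sets.

We begin by showing that a money pump $J$ gives an admissible ranking. A partition in \eqref{eq:pump} is the same as a measurable map $\xi: \Omega \to V$. The numbers $\langle J 1_{\{\xi = i\}}, 1_{\{\xi = j\}} \rangle$ form a circulation $\bF(\xi)$ with entries bounded by $\|J\|$, and $I_J(\bX) = \sup_\xi \langle \bF(\xi), \bX \rangle$. Hence $I_J$ is finite, satisfies (I4), and vanishes on consistent matrices. By bilinearity,
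\[
\langle \bF(\xi), \bX^\varphi \rangle = \langle \bF(\varphi \circ \xi), \bX \rangle,
\]
which implies (I1). It also implies (I2), because $\bX \boxplus \bY = \bX^{\pi_1} + \bY^{\pi_2}$ and the two coordinates of a map to $V \times W$ can be chosen separately. Finally, $I_J(\bT)$ is the supremum of $|\langle J 1_S, 1_{S'} \rangle|$ over disjoint sets. If it were zero, then \eqref{eq:split} and the density of simple functions would give $J = 0$. Thus $I_J / I_J(\bT)$ is calibrated, and Lemma~\ref{Lem2} applies.

For the converse, take an admissible ranking, and let $I$ be its calibrated index.
\begin{enumerate}
\item
Let $\bX_1, \bX_2, \dots$ enumerate the skew-symmetric matrices of all orders with rational entries. Then $\Omega = \prod_s V_s$ is compact and metrizable. Take $L$ from Lemma~\ref{Lem3}.

\item
For cylindrical functions $f,g$ on $\Omega$, define
\[
\beta(f,g) = L(f \wedge g), \qquad \text{where } (f \wedge g)(\omega, \omega') = f(\omega) g(\omega') - g(\omega) f(\omega').
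\]
This form is bilinear and skew-symmetric. As $1_\Omega \wedge g$ is consistent, $\beta(1_\Omega, g) = 0$.

\item
If $S$ and $S'$ are disjoint cylindrical sets, then $1_S \wedge 1_{S'} = \bT^{S,S'}$. Hence $L \leq I$ gives $|\beta(1_S, 1_{S'})| \leq 1$. By \eqref{eq:split}, the bound $2$ holds for arbitrary cylindrical sets, so
\[
|\beta(2 \cdot 1_S - 1_\Omega, \, 2 \cdot 1_{S'} - 1_\Omega)| = 4 |\beta(1_S, 1_{S'})| \leq 8.
\]
A cylindrical function with values in $[-1,1]$ is a convex combination of cylindrical functions with values $\pm 1$. Therefore $|\beta(f,g)| \leq 8 \|f\|_\infty \|g\|_\infty$. Cylindrical functions are dense in $C(\Omega)$, so $\beta$ extends to $C(\Omega)$ with the same bound.

\item
Take $P_1$ and $P_2$ from Grothendieck's theorem, and let $P = (P_1 + P_2)/2$. Multiply the bounds for $\beta(f,g)$ and $\beta(g,f)$, and use $\|f\|_{L^2(P_1)} \|f\|_{L^2(P_2)} \leq \|f\|^2_{L^2(P)}$. The result is
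\[
|\beta(f,g)| \leq 8 K_G \|f\|_{L^2(P)} \|g\|_{L^2(P)}.
\]
So $\beta(f,g) = \langle Jf, g \rangle$ for a bounded operator $J$ on $L^2(\Omega, P)$, with $J^* = -J$ and $J 1_\Omega = 0$.

\item
Let $\xi: \Omega \to V$ be cylindrical, with $S_i = \{\xi = i\}$. Since $\bX^\xi = \sum_{i<j} x_{ij} \, 1_{S_i} \wedge 1_{S_j}$,
\[
\sum_{i<j} \langle J 1_{S_i}, 1_{S_j} \rangle \, x_{ij} = L(\bX^\xi) \leq I(\bX).
\]
The cylindrical sets form an algebra that generates the Borel sets. Hence every Borel map to $V$ agrees with a cylindrical one outside a set of arbitrarily small probability. As $J$ is bounded, it follows that $I_J \leq I$.

\item
The choice $\xi = \pi_s$ shows that $I_J(\bX_s) = I(\bX_s)$ for every $s$. Both functions are continuous for each order, so
\begin{equation} \label{eq:norm}
I = I_J \qquad \text{with} \qquad \|J\| \leq 8 K_G.
\end{equation}
\end{enumerate}
Since $I(\bT) = 1$, the operator $J$ is not zero, and it is a money pump.
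\end{proof}

\begin{remark} \label{Rem1}
Suppose that a ranking satisfies the five axioms other than $TE$. Lemma~\ref{Lem1} still provides a calibrated index, to which \eqref{eq:norm} applies. By completeness, $I_J(\bX) < I_J(\bY)$ implies $\bX \succ \bY$. So the ranking differs from a money pump ranking at most by breaking ties.
\end{remark}

We now return to reducibility.

\begin{theorem} \label{Theo2}
Let $k \geq 3$. An inconsistency ranking satisfies $PR$, $EC$, $MON$, $IND$, $TE$ and $RED_k$ if and only if it is induced by $I_{\bF}$ for a non-zero circulation $\bF$ of order at most $k$. A circulation of the smallest order that induces the ranking is unique up to relabelling and a positive factor.
\end{theorem}

\begin{proof}
The ranking induced by $I_{\bF}$ is admissible by Theorem~\ref{Theo1}. It meets $RED_k$, as an optimal assignment uses at most $k$ entities.

The other two statements rest on the following claim. \emph{If a calibrated index satisfies $I = \max_{\bF \in \mathcal{G}} I_{\bF}$ for a compact set $\mathcal{G}$ of circulations of order $k$, then $I = I_{\bF}$ for a single $\bF \in \mathcal{G}$.} To see this, consider the non-empty closed sets $\mathcal{G}(\bX) = \{ \bF \in \mathcal{G} : I_{\bF}(\bX) = I(\bX) \}$. Both $I$ and $I_{\bF}$ are additive on composites, and $I_{\bF} \leq I$. Hence
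\[
\mathcal{G}(\bX_1 \boxplus \dots \boxplus \bX_m) \subseteq \mathcal{G}(\bX_1) \cap \dots \cap \mathcal{G}(\bX_m).
\]
By compactness, all sets $\mathcal{G}(\bX)$ have a common element, as claimed.

Existence: let a ranking satisfy the listed properties, and take its calibrated index $I$ from Lemma~\ref{Lem2}. On the matrices of order $k$, the sublinear function $I$ is the support function of the compact convex set
\[
\mathcal{F} = \{ \bF : \langle \bF, \bZ \rangle \leq I(\bZ) \text{ for all } \bZ \text{ of order } k \}.
\]
The elements of $\mathcal{F}$ are circulations by (I3). Due to $RED_k$ and (I1), every $\bX$ satisfies
\begin{equation} \label{eq:maxF}
I(\bX) = \max_{\varphi: \{1, \dots, k\} \to V} I(\bX^\varphi) = \max_{\bF \in \mathcal{F}} I_{\bF}(\bX).
\end{equation}
The claim provides the required circulation, which is non-zero because $I(\bT) = 1$.

Uniqueness: let $\bF$ and $\bG$ induce the same ranking and have the smallest possible order, which we may take to be $k$. After scaling, Lemma~\ref{Lem2} gives $I_{\bF} = I_{\bG} = I$. For a map $\psi$ from $\{1, \dots, k\}$ to itself, define the circulation $\psi_* \bF$ by $\langle \psi_* \bF, \bZ \rangle = \langle \bF, \bZ^\psi \rangle$. A compact convex set is determined by its support function. So $\mathcal{F}$ is the convex hull of the finitely many points $\psi_* \bF$, and also that of the points $\chi_* \bG$.

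The last maximum in \eqref{eq:maxF} can be restricted to the vertices of this polytope. By the claim, $I = I_{\bE}$ for a vertex $\bE$, and then $\bE = \psi_* \bF = \chi_* \bG$ for some $\psi$ and $\chi$. If one of these maps were not surjective, then $\bE$ would have a zero row and column. Deleting them would give a smaller circulation with the same profit function. Hence $\psi$ and $\chi$ are permutations.
\end{proof}

Up to relabelling, a non-zero circulation of order three is a positive multiple of $\bC_3$. So the case $k=3$ yields the Koczkodaj ranking, and its uniqueness comes from the fact that three stations carry only one round trip. Each larger $k$ admits new rankings. For example, $I_{\bC_k}$ takes the value $k$ at $\bX = \bC_k$, but a smaller value at every submatrix of lower order.

Between the finite pumps and the general ones lies a class with a simple probabilistic form. Call a ranking \emph{bounded on Saaty's scale} if some matrix is at least as inconsistent as all matrices, of any order, with $1/9 \leq a_{ij} \leq 9$.

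\begin{proposition} \label{Prop1}
A ranking is admissible and bounded on Saaty's scale if and only if it is induced by
\begin{equation} \label{eq:measure}
\bX \mapsto \sup_{\xi} \; \mathbb{E} \left[ x_{\xi(U) \xi(U')} \right].
\end{equation}
Here $U$ and $U'$ are identically distributed random elements of a measurable space, the laws of $(U,U')$ and $(U',U)$ differ, and $\xi$ runs over the measurable maps from this space to the entities.
\end{proposition}

\begin{proof}
The function \eqref{eq:measure} is at most $\max |x_{ij}|$. It satisfies (I1), (I2) and (I4), and vanishes on consistent matrices, for the same reasons as $I_J$. If it vanished at $\bT$, then \eqref{eq:split} would show that the laws of $(U,U')$ and $(U',U)$ agree on all rectangles. So it is a positive multiple of a calibrated index.

Conversely, boundedness and (I4) give $I(\bX) \leq c \max |x_{ij}|$ with a constant $c$. Take $\Omega$ and $L$ as in the proof of Theorem~\ref{Theo1}, and let $\top$ denote the exchange of the two arguments. The functional $h \mapsto L(h - h^\top)$ is bounded in the supremum norm on the cylindrical functions on $\Omega \times \Omega$. By the Riesz representation theorem, it is the integral against a signed measure $\sigma$, and $\sigma^\top = -\sigma$. Thus $\sigma = \nu - \nu^\top$ for the positive part $\nu$ of $\sigma$, and $L(\bZ) = \int \bZ \, d\nu$ on $\mathcal{Z}$.

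The marginals of $\nu$ coincide, since $L$ vanishes on consistent elements. Also $\nu \neq \nu^\top$, since $L \neq 0$. Steps 5 and 6 of that proof, with the common marginal in place of $P$, give $I(\bX) = \sup_\xi \int \bX^\xi \, d\nu$. It remains to normalize $\nu$.
\end{proof}

The next section exhibits an admissible ranking that is not bounded on Saaty's scale. Therefore the operators in Theorem~\ref{Theo1} cannot be replaced by measures.

\section{Comparison of the money pump rankings} \label{Sec5}

We first identify the pairs of matrices for which the choice of the pump is irrelevant.

\begin{theorem} \label{Theo3}
For matrices $\bA$ on $V$ and $\bB$ on $W$, the following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\bA \succeq \bB$ in every admissible ranking.
\item $I_{\bF}(\bA) \leq I_{\bF}(\bB)$ for every circulation $\bF$ on $V$.
\item There are a positive vector $w$ and a probability distribution $(\lambda_\varphi)$ on the maps $\varphi: V \to W$ such that
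\[
a_{ij} = \frac{w_i}{w_j} \prod_{\varphi} \left( b_{\varphi(i) \varphi(j)} \right)^{\lambda_\varphi} \qquad \text{for all } i,j \in V.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bX$ and $\bY$ be the logarithmic forms. Condition (iii) says that $\bX = \bD + \sum_\varphi \lambda_\varphi \bY^\varphi$ with a consistent $\bD$. This gives $I(\bX) \leq I(\bY)$ for every calibrated index, and hence (i). Theorem~\ref{Theo1} shows that (i) implies (ii).

The matrices $\bD + \sum_\varphi \lambda_\varphi \bY^\varphi$ form the sum of a subspace and a polytope, which is closed and convex. If (iii) fails, then some skew-symmetric $\bF$ satisfies $\langle \bF, \bX \rangle > \langle \bF, \bD + \bY^\varphi \rangle$ for all consistent $\bD$ and all $\varphi$. Such an $\bF$ is orthogonal to the consistent matrices, so it is a circulation. Now $I_{\bF}(\bX) \geq \langle \bF, \bX \rangle > I_{\bF}(\bY)$, and (ii) fails.
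\end{proof}

In words, $\bA$ is unanimously at least as good as $\bB$ exactly when it can be produced from $\bB$ by deleting, renaming and duplicating entities, changing their units, and taking weighted geometric means.

The next question is how far the rankings can disagree. Suppose that the threshold of acceptance is set by a triad. Then a smaller calibrated index accepts more matrices, so it is more \emph{lenient}, and a larger one is \emph{stricter}.

\begin{definition}
\emph{Nuclear inconsistency index}:
For a probability vector $p$ on the entities, let
\[
r_i = \sum_j p_j x_{ij}, \qquad d_{ij} = x_{ij} - r_i + r_j, \qquad \bR_p(\bX) = \left[ \sqrt{p_i p_j} \, d_{ij} \right].
\]
With $\|\cdot\|_*$ denoting the sum of the singular values, the \emph{nuclear inconsistency index} is
\[
\Gamma(\bX) = \frac{3\sqrt{3}}{2} \max_p \| \bR_p(\bX) \|_*.
\]
\end{definition}

The numbers $d_{ij}$ are the logarithmic errors of the weighted row geometric means. The definition is a centred version of the trace norm formula for the factorization norm $\gamma_2$; see \citet{Lee2008}.

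\begin{theorem} \label{Theo4}
The indices $\kappa$ and $\Gamma$ are calibrated, and the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item
The calibrated index $I$ of every admissible ranking satisfies
\[
\kappa \leq I \leq 2.75 \, \Gamma.
\]
\item
On matrices of order $n$, we have $\Gamma \leq \frac{3}{2} \sqrt{n} \, \kappa$. For every prime $n \equiv 3 \pmod 4$, there is a matrix $\bX$ of order $n$ with entries in $\{-1,0,1\}$, and thus with $\kappa(\bX) \leq 3$, such that $\Gamma(\bX) \geq \frac{3\sqrt{3}}{2} (n-1) / \sqrt{n}$.
\item
No calibrated index is pointwise at least as large as both $\Gamma$ and the calibrated index $I_{\bC_5}$. In particular, there is no strictest admissible ranking.
\end{enumerate}
\end{theorem}

\begin{proof}
The indices $\kappa = I_{\bC_3}$ and $I_{\bC_5}$ are calibrated by \eqref{eq:cycles} and the proof of Theorem~\ref{Theo1}.

\emph{The index $\Gamma$ is calibrated.}
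It clearly satisfies (I4) and vanishes on consistent matrices. Let $\xi$ be a random entity with distribution $p$, and let $M(\bX, \xi)$ be the integral operator with kernel $d_{\xi(\omega) \xi(\omega')}$ on the underlying probability space. The functions $1_{\{\xi = i\}} / \sqrt{p_i}$ with $p_i > 0$ are orthonormal. On their span, the operator has the matrix $\bR_p(\bX)$ apart from zero rows and columns, and it vanishes on the orthogonal complement. So its nuclear norm is $\|\bR_p(\bX)\|_*$. Since $\sum_j p_j d_{ij} = 0$, this skew-adjoint operator maps into the space of mean-zero functions of $\xi$ and vanishes on the orthogonal complement of that space. Directly from the definition,
\[
M(\bX^\varphi, \xi) = M(\bX, \varphi \circ \xi) \qquad \text{and} \qquad M(\bX \boxplus \bY, (\xi, \eta)) = M(\bX, \xi) + M(\bY, \eta).
\]
The first identity gives (I1). The second gives $\Gamma(\bX \boxplus \bY) \leq \Gamma(\bX) + \Gamma(\bY)$. If $\xi$ and $\eta$ are independent, then the two summands act on orthogonal subspaces, and their nuclear norms add up. Choosing optimal distributions for $\xi$ and $\eta$ proves (I2).

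We have $x_{ij} + x_{jk} + x_{ki} = d_{ij} + d_{jk} + d_{ki}$. When the square is expanded and averaged, the mixed terms disappear because $\sum_j p_j d_{ij} = 0$. Therefore the Frobenius norm satisfies
\begin{equation} \label{eq:frob}
3 \, \|\bR_p(\bX)\|_F^2 = \sum_{i,j,k} p_i p_j p_k \, (x_{ij} + x_{jk} + x_{ki})^2.
\end{equation}
In particular, $\|\bR_p(\bT)\|_F^2 = 2 p_1 p_2 p_3$. The singular values of a skew-symmetric matrix of order three have the form $s, s, 0$. Hence $\|\bR_p(\bT)\|_* = 2 \sqrt{p_1 p_2 p_3}$, whose maximum is $2 / (3\sqrt{3})$. So $\Gamma(\bT) = 1$.

\emph{Part (a).}
A triple that attains $\kappa(\bX)$, suitably ordered, gives a pullback of $\bX$ which differs from $\kappa(\bX) \bT$ by a consistent matrix. Thus $I(\bX) \geq \kappa(\bX)$.

For the upper bound, take $J$ from \eqref{eq:norm}. Given a partition, put $p_i = P(S_i)$ and $g_i = 1_{S_i} / \sqrt{p_i}$, leaving out the null sets. Replacing $x_{ij}$ by $d_{ij}$ does not change the sum in \eqref{eq:pump}, so this sum equals
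\[
\frac{1}{2} \sum_{i,j} \langle J g_i, g_j \rangle \sqrt{p_i p_j} \, d_{ij} \leq \frac{1}{2} \|J\| \, \|\bR_p(\bX)\|_*.
\]
The inequality is the duality of the operator and nuclear norms, the $g_i$ being orthonormal. Consequently, $I \leq \frac{8 K_G}{3 \sqrt{3}} \Gamma$, and the constant is less than $2.75$.

\emph{Part (b).}
By \eqref{eq:frob}, $\|\bR_p(\bX)\|_* \leq \sqrt{n} \, \|\bR_p(\bX)\|_F \leq \sqrt{n/3} \, \kappa(\bX)$, which is the first claim. For the second, take the Paley matrix, in which $x_{ij}$ is the Legendre symbol of $j-i$ modulo $n$. It is skew-symmetric, has zero row sums, and satisfies $\bX \bX^\top = n \, \mathbf{Id} - \mathbf{1} \mathbf{1}^\top$. For the uniform $p$, the matrix $\bR_p(\bX) = \bX / n$ therefore has $n-1$ singular values equal to $1/\sqrt{n}$.

\emph{Part (c).}
Let $I \geq I_{\bC_5}$ be calibrated. We show that
\begin{equation} \label{eq:five}
I(\bY) \leq 5 \max_{i,j} |y_{ij}| \qquad \text{for every } \bY,
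\end{equation}
which excludes $I \geq \Gamma$ by part (b).

Label the points of $\bC_5$ by $\mathbb{Z}_5$, and let
\[
\bX = \sum_{i \in \mathbb{Z}_5} \left( \bT^{\{i\},\{i+1\}} + \bT^{\{i\},\{i+1,i+2\}} \right).
\]
Then $I(\bX) \geq \langle \bC_5, \bX \rangle = 10$. Apply Lemma~\ref{Lem3} to $\bX$ and a matrix $\bY$ on $W$. The functional is $L = \langle \bE, \cdot \rangle$ for a circulation $\bE$ on $\mathbb{Z}_5 \times W$. Call $W_i = \{i\} \times W$ the $i$th layer. For disjoint sets,
\[
e(S,S') := \sum_{u \in S, \, v \in S'} e_{uv} = L(\bT^{S,S'}) \leq 1.
\]
The number $L(\bX^{\pi_1}) = I(\bX) \geq 10$ is a sum of ten such terms, so each of them equals $1$. Hence
\begin{equation} \label{eq:layers}
e(W_i, W_{i+1}) = 1 \qquad \text{and} \qquad e(W_i, W_{i+2}) = 0 \qquad \text{for all } i.
\end{equation}

For $u \in W_{i+2}$, the inequality $e(W_i, W_{i+1} \cup \{u\}) \leq 1$ gives $e(W_i, \{u\}) \leq 0$. These numbers add up to zero by \eqref{eq:layers}, so all of them vanish. In the same way, $e(W_i \cup \{v\}, W_{i+1}) \leq 1$ gives $e(\{v\}, W_{i+1}) = 0$ for $v \in W_{i-1}$. Thus each point of $W_j$ has zero net flow both to $W_{j-2}$ and to $W_{j+2}$.

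For distinct points $u \in W_{i+2} \cup W_{i+3}$ and $v \in W_{i+3} \cup W_{i+4}$, it follows that
\[
1 \geq e(W_i \cup \{v\}, \, W_{i+1} \cup \{u\}) = 1 + e_{vu}.
\]
So $e_{uv} \geq 0$ whenever $v$ is zero, one or two layers ahead of $u$. Within a layer, skew-symmetry forces $e_{uv} = 0$. At distance two, \eqref{eq:layers} does the same. The flow between consecutive layers is non-negative, with total $1$ for each of the five pairs. Therefore $\sum_{u<v} |e_{uv}| = 5$, and $I(\bY) = \langle \bE, \bY^{\pi_2} \rangle$ gives \eqref{eq:five}.
\end{proof}

By part (b), the ranking induced by $\Gamma$ is not bounded on Saaty's scale. It is also far from reducible: a submatrix of order $m$ of the Paley matrix has $\Gamma \leq \frac{9}{2} \sqrt{m}$, so an equivalent submatrix needs at least $(n-1)^2 / (3n)$ entities.

\begin{remark}
The index $\Gamma$ is given by a semidefinite program. Let $\bQ = \diag(p) - p p^\top$ and $\bG = \diag(\sqrt{p}) (\mathbf{Id} - \mathbf{1} p^\top)$. Then $\bR_p(\bX) = \bG \bX \bG^\top$ and $\bG^\top \bG = \bQ$, so $\|\bR_p(\bX)\|_* = \|\bQ^{1/2} \bX \bQ^{1/2}\|_*$. The block matrix $\left[ \begin{smallmatrix} \bQ & \bH \\ \bH^\top & \bQ \end{smallmatrix} \right]$ is positive semidefinite if and only if $\bH = \bQ^{1/2} \mathbf{K} \bQ^{1/2}$ for a contraction $\mathbf{K}$ \citep[Section~7.7]{HornJohnson2013}. By norm duality and a Schur complement, $\Gamma(\bX)$ is the maximum of $\frac{3\sqrt{3}}{2} \tr (\bH^\top \bX)$ over the matrices $\bH$ and probability vectors $p$ for which
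\[
\begin{bmatrix}
\diag(p) & \bH & p & 0 \\
\bH^\top & \diag(p) & 0 & p \\
p^\top & 0 & 1 & 0 \\
0 & p^\top & 0 & 1
\end{bmatrix}
\]
is positive semidefinite.
\end{remark}

\section{Independence of the axioms} \label{Sec6}

For each axiom of Theorem~\ref{Theo1}, we give a ranking that violates it and meets the other five. Throughout, $n$ is the order of the matrix.

\begin{example}
Let $\succeq^1$ declare all matrices equivalent.
\end{example}

\begin{lemma}
Among the six axioms, $\succeq^1$ violates only $PR$.
\end{lemma}

\begin{proof}
No other axiom requires a strict relation.
\end{proof}

\begin{example}
Let $\succeq^2$ be induced by $\max_{i,j} x_{ij}$.
\end{example}

\begin{lemma}
Among the six axioms, $\succeq^2$ violates only $EC$.
\end{lemma}

\begin{proof}
The index is non-negative, convex, monotonic and additive on composites, and it equals $s$ at $s\bT$ for $s \geq 0$. However, it is not constant on the consistent matrices.
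\end{proof}

\begin{example}
Let $\succeq^3$ be induced by $\lambda_{\max}(\bA) / n$.
\end{example}

\begin{lemma}
Among the six axioms, $\succeq^3$ violates only $MON$.
\end{lemma}

\begin{proof}
The index is at least $1$, with equality for consistent matrices \citep{Saaty1977}. At $(1;\, s;\, 1)$ it equals $(1 + s^{1/3} + s^{-1/3})/3$. This gives $EC$, $PR$ and $TE$. The Perron root is multiplicative under Kronecker products, and its logarithm is convex in $\bX$ \citep{Kingman1961}. Hence $IND$ and $UB$ hold.

Now take $a_{13} = 2$, $a_{31} = 1/2$, and all other entries equal to $1$. The row sums are at most $n+1$, so the index tends to $1$ as $n$ grows. But each of these matrices contains the inconsistent triad $(1;\, 2;\, 1)$.
\end{proof}

\begin{example}
Let $\succeq^4$ be induced by $\kappa(\bX) + \log \rank \bA$, where $\bA = [\exp x_{ij}]$.
\end{example}

\begin{lemma}
Among the six axioms, $\succeq^4$ violates only $UB$.
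\end{lemma}

\begin{proof}
Both terms are monotonic, additive on composites, and zero on consistent matrices. An inconsistent triad is non-singular. So the index equals $s + \log 3$ at $s\bT$ for $s > 0$, and exceeds $\log 3$ at every inconsistent matrix. This gives $PR$ and $TE$. With $\bO$ of order three, the matrices $(2\bT) \boxplus \bO$ and $\bO \boxplus (2\bT)$ have the value $2 + \log 3$. Their average $\bT \boxplus \bT$ has the value $2 + \log 9$.
\end{proof}

\begin{example}
Let $\succeq^5$ be induced by $n \, \kappa(\bX)$. This is the ranking in Example~6 of \citet{Csato2018}.
\end{example}

\begin{lemma}
Among the six axioms, $\succeq^5$ violates only $IND$.
\end{lemma}

\begin{proof}
The other five properties follow at once from those of $\kappa$. Let $\bY = (\frac{1}{2} \bT) \boxplus \bO$ with $\bO$ of order two. Both $\bY$ and $\bT$ have the value $3$. But $\bY \boxplus \bT$ has the value $27$, and $\bT \boxplus \bT$ has the value $18$.
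\end{proof}

\begin{example}
Let $\succeq^6$ compare the pairs $(\kappa(\bX), I_{\bC_4}(\bX))$ lexicographically, the smaller pair being better.
\end{example}

\begin{lemma}
Among the six axioms, $\succeq^6$ violates only $TE$.
\end{lemma}

\begin{proof}
Both coordinates are calibrated, which gives $PR$, $EC$, $MON$ and $IND$. The pair of an average is coordinatewise at most the average of the pairs, which gives $UB$. The matrix $\bX = \bC_4$ has the pair $(2,4)$, whereas $s\bT$ has the pair $(s,s)$.
\end{proof}

These findings are collected in Table~\ref{Table1}.

\begin{table}[htbp]
\centering
\caption{The six axioms and the rankings that separate them}
\label{Table1}
\begin{tabular}{lcccccc} \toprule
Ranking & $PR$ & $EC$ & $MON$ & $UB$ & $IND$ & $TE$ \\ \midrule
Money pump rankings & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark \\ \midrule
$\succeq^1$ & $\times$ & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark \\
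$\succeq^2$ & \checkmark & $\times$ & \checkmark & \checkmark & \checkmark & \checkmark \\
$\succeq^3$ & \checkmark & \checkmark & $\times$ & \checkmark & \checkmark & \checkmark \\
$\succeq^4$ & \checkmark & \checkmark & \checkmark & $\times$ & \checkmark & \checkmark \\
$\succeq^5$ & \checkmark & \checkmark & \checkmark & \checkmark & $\times$ & \checkmark \\
$\succeq^6$ & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark & $\times$ \\ \bottomrule
\end{tabular}
\end{table}

\section{Discussion} \label{Sec7}

The six axioms mention neither cycles nor optimization, yet they force inconsistency to be measured by the best attainable profit of a trading scheme. Since the normalized eigenvalue meets five of them, monotonicity is the property that separates this class from Saaty's approach. Reducibility, on the other hand, turns out to be a restriction on the size of the scheme.

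The class contains another familiar measure. Pointwise limits of calibrated indices are calibrated, and $I_{\bC_\ell} / I_{\bC_\ell}(\bT)$ tends to three times the maximal cycle mean of $\bX$. Hence the max-algebraic eigenvalue studied by \citet{Elsner2004} also induces a money pump ranking.

Theorem~\ref{Theo4} is of use even to someone who accepts the axioms but does not wish to select a pump. Suppose that the worst acceptable triad is $(1;\, s;\, 1)$. A matrix with $\kappa > \log s$ is rejected by every admissible ranking, and a matrix with $2.75\,\Gamma \leq \log s$ is accepted by every one of them. Passing the Koczkodaj test means exactly that at least one admissible ranking accepts the matrix.

Some questions remain open. We do not know the best constant that can replace $2.75$, and we have no canonical choice of the operator when the pump is infinite. It would also be valuable to describe the rankings that satisfy the five axioms other than monotonicity, as that class contains the size-normalized eigenvalue-based and geometric rankings along with all the rankings found here.

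\end{document}
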